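\documentclass[aps,pra,10pt,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\ $\Box$\medskip}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ds}{\mathrm{DS}}
\newcommand{\lasso}{\mathrm{Lasso}}

\begin{document}

\title{Compressed Tomography via Tensor Powers:\\
A Short Proof of the Error Bounds and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An inequality between two operators is a statement about all quantum states at once. We use this observation to give a short proof of the main theorem of Flammia, Gross, Liu and Eisert on compressed tomography: a single random set of Pauli observables allows every state to be reconstructed, with a trace-norm error controlled by the noise and by the tail of the spectrum.

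The original proof rests on the restricted isometry property, and through it on chaining and entropy duality. We instead write a squared expectation value, up to constants, as a mixture of acceptance probabilities of tests on several copies of a state. These probabilities are linear in a tensor power of the state, so a matrix Chernoff bound controls them for all states simultaneously. No net is constructed, and the only results quoted are the inequalities of Hoeffding and Golden--Thompson.

The argument also lowers the number of observables, for rank $r$ and dimension $d$, from $O(rd\log^6 d)$ to $O(rd\log^3 d)$.
\end{abstract}

\maketitle

%--------------------------------------------------------------%
\section{Introduction}
%--------------------------------------------------------------%

A state of $n$ qubits has $d^2$ Pauli expectation values, where $d=2^n$, but a state of rank $r$ has only $O(rd)$ parameters. Compressed tomography~\cite{GLFBE,Gross} exploits this gap. One measures a small random set of Pauli observables and then looks for a matrix of small trace norm that explains the data.

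Flammia, Gross, Liu and Eisert~\cite{FGLE} proved a strong guarantee for this scheme. With high probability, one set of $O(rd\log^6d)$ random observables works for \emph{every} state, whatever its rank, and the error is bounded by a noise term plus a constant times the distance to the nearest matrix of rank $r$. This is their Theorem~1. Their Theorem~2 deduces that $O((rd/\varepsilon)^2\log d)$ copies determine a rank-$r$ state to accuracy $\varepsilon$.

The difficulty lies in the word ``every.'' Pauli measurements concentrate too weakly for a union bound over a net of low-rank matrices. In Ref.~\cite{FGLE} this is overcome by quoting Liu's theorem~\cite{Liu} on the restricted isometry property (RIP). Here we prove both theorems from first principles. The proof has two parts.

\textit{Uniformity from tensor powers.} Measure a Pauli observable on $k$ copies of a state $\sigma$, and accept if the outcomes are noticeably biased. This test is a projector that does not depend on $\sigma$. The matrix Chernoff bound compares the average of these projectors over $m$ sampled observables with their average over all observables. It charges only the logarithm of the dimension, so the additive error is about $(k\log d)/m$. The comparison is an operator inequality, and so it holds on $\sigma^{\otimes k}$ for every $\sigma$. Summing over $k$ with weights $1/(k(k+1))$ turns acceptance probabilities into squared expectation values. The result is a lower bound on the sampling operator, valid for all Hermitian matrices.

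\textit{Error bounds and sample complexity.} This lower bound is all that the estimators need, and a short standard calculation yields the error bounds. The same matrix tail bound then controls the statistical noise.

We obtain both theorems under the weaker hypothesis $m\ge Crd\log^3d$. We neither use nor prove the two-sided RIP. The minimax lower bound and the certification protocol of Ref.~\cite{FGLE} are separate results and are not revisited.

%--------------------------------------------------------------%
\subsection{Related Work}
%--------------------------------------------------------------%

The proof in Ref.~\cite{FGLE} combines a lemma of Cand\`es and Plan~\cite{CP} with Liu's theorem. The latter follows the strategy of Rudelson and Vershynin~\cite{RV}. It uses symmetrization, Gaussian comparison, Dudley's entropy integral, a concentration inequality in Banach spaces, and a covering estimate of Gu\'edon \textit{et al.}~\cite{GMPT}. That estimate in turn needs Maurey's empirical method, entropy duality, and the convexity and type constants of Schatten classes. Section~\ref{S:rsc} replaces this whole chain. We know of no earlier simplification for Pauli measurements, and a recent review~\cite{QWZ} still quotes the bound $O(rd\log^6d)$.

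More is known about sparse vectors and Fourier measurements. Bourgain~\cite{Bourgain} and Haviv and Regev~\cite{HR} avoid Gaussian processes by treating each range of amplitudes with its own net and a multiplicative Chernoff bound. We borrow the separation by amplitude from them. Their nets come from Maurey's method and are small because the real $\ell_1$ ball has few extreme points, which is false for the trace-norm ball. Our $k$ copies can be viewed as a substitute for Maurey's $k$ samples. Burstein, Iosevich and Krause~\cite{BIK} recently reduced the count for vectors to two logarithmic factors, one fewer than we obtain for matrices. They build approximations by a relative-entropy descent and count its possible histories. All of these proofs construct and count a family of approximants, and that step is absent here.

Amplifying a measurement on several copies in order to prove a statement about all states is an idea of Aaronson~\cite{Aaronson}. He combined it with a bound on random access codes to estimate a fat-shattering dimension, and then applied general theorems of learning theory. In that language, our key inequality is an ``optimistic rate'' in the sense of Srebro, Sridharan and Tewari~\cite{SST}, whose proof uses covering numbers. Tensor powers have been combined with matrix concentration in other settings, for instance by Bri\"et and Gopi~\cite{BG}.

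The remaining ingredients are standard. Lemma~\ref{L:tail} is the method of Ahlswede and Winter~\cite{AW}, brought into matrix recovery in Refs.~\cite{GLFBE,Gross}. The deduction of Theorem~\ref{T:error} is the restricted strong convexity argument of Refs.~\cite{NW,NRWY}, with the matrix splitting of Ref.~\cite{RFP}. The deduction of Theorem~\ref{T:sample} follows Ref.~\cite{FGLE}. What we believe to be new is the proof of Theorem~\ref{T:rsc}, in which the matrix Chernoff bound is applied directly to the amplified tests.

%--------------------------------------------------------------%
\subsection{Notation and Outline}
%--------------------------------------------------------------%

Throughout, $d=2^n\ge2$, $r$ is an integer with $1\le r\le d$, and logarithms are natural. The space of Hermitian $d\times d$ matrices is $\HH^d$, the identity is $I$, and $\preceq$ is the semidefinite order. We write $\norm{X}$, $\norm{X}_F$ and $\norm{X}_\tr$ for the operator, Frobenius and trace norms, and $\mathbf{1}[\cdot]$ for an indicator. Constants are explicit but not optimized.

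Apart from elementary facts about these norms, we use two classical results. \emph{Hoeffding's inequality}~\cite{Hoeffding} says that a sum $S$ of $k$ independent $\pm1$-valued variables satisfies $\Pr[|S-\EE S|\ge a]\le2e^{-a^2/(2k)}$ for $a>0$. The \emph{Golden--Thompson inequality}~\cite{GT} says that $\Tr e^{W+Y}\le\Tr(e^We^Y)$ for Hermitian $W$ and $Y$.

Section~\ref{S:theory} states the two theorems and reduces them to a single property of the sampling operator. Section~\ref{S:rsc} proves that property, and Section~\ref{S:conclusion} concludes.

%--------------------------------------------------------------%
\section{Theory}\label{S:theory}
%--------------------------------------------------------------%

The measurement model and the estimators are those of Ref.~\cite{FGLE}.

%--------------------------------------------------------------%
\subsection{Random Pauli Measurements}
%--------------------------------------------------------------%

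Let $\calP$ consist of the $d^2$ tensor products of $n$ factors from $\{I,\sigma^x,\sigma^y,\sigma^z\}$. These matrices square to $I$ and form an orthogonal basis of $\HH^d$. Hence, for $P$ uniform in $\calP$,
\begin{equation}\label{E:parseval}
  \norm{X}_F^2=d\,\EE_P\bigl[\Tr(PX)\bigr]^2 .
\end{equation}
Draw $P_1,\dots,P_m$ independently and uniformly from $\calP$. The sampling operator $\calA:\HH^d\to\RR^m$ and its adjoint are
\begin{equation*}
  \calA(X)_i=\sqrt{\tfrac dm}\,\Tr(P_iX),\qquad
  \calA^*(v)=\sqrt{\tfrac dm}\,\sum_i v_iP_i .
\end{equation*}
The data are $y=\calA(\rho)+z$, where $\rho$ is the unknown state and $z\in\RR^m$ is an arbitrary noise vector.

%--------------------------------------------------------------%
\subsection{The Two Estimators}
%--------------------------------------------------------------%

The matrix Dantzig selector $\hat\rho_\ds$, with parameter $\lambda\ge0$, is any solution of
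\begin{equation}\label{E:ds}
  \min_{X\in\HH^d}\norm{X}_\tr
  \quad\text{s.t.}\quad\norm{\calA^*(\calA(X)-y)}\le\lambda .
\end{equation}
The matrix Lasso $\hat\rho_\lasso$, with parameter $\mu>0$, is any solution of
\begin{equation}\label{E:lasso}
  \min_{X\in\HH^d}\ \tfrac12\norm{\calA(X)-y}_2^2+\mu\norm{X}_\tr .
\end{equation}
We only ever compare a minimizer with $\rho$ itself, so everything below also holds with the added constraint $X\succeq0$.

%--------------------------------------------------------------%
\subsection{Error Bounds}
%--------------------------------------------------------------%

In place of the RIP we use the following form of \emph{restricted strong convexity}: for all $X\in\HH^d$,
\begin{equation}\label{E:rsc}
  \norm{X}_F^2\le20\,\norm{\calA(X)}_2^2+\frac{\norm{X}_\tr^2}{128\,r}.
\end{equation}
Split $\rho=\rho_r+\rho_c$, where $\rho_r$ keeps the $r$ largest eigenvalues of $\rho$. Put $C=2^{25}$, $C_0=3840$ and $C_1=8$.

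\begin{theorem}\label{T:error}
Let $m\ge Crd\log^3d$. With probability at least $1-e^{-m/(Crd\log d)}$ over $P_1,\dots,P_m$, the following holds simultaneously for all states $\rho$, all $z$, and all $\lambda$ and $\mu$.

If $\norm{\calA^*(z)}\le\lambda$, then
\begin{equation*}
  \norm{\hat\rho_\ds-\rho}_\tr\le C_0r\lambda+C_1\norm{\rho_c}_\tr .
\end{equation*}

If $\norm{\calA^*(z)}\le\mu/2$, then
\begin{equation*}
  \norm{\hat\rho_\lasso-\rho}_\tr\le C_0r\mu+C_1\norm{\rho_c}_\tr .
\end{equation*}
\end{theorem}

The failure probability is at most $d^{-\log d}$ and decays exponentially in $m$. Since $\log^3d\le4\log^6d$, this statement contains Theorem~1 of Ref.~\cite{FGLE}.

\medskip
\begin{proof}
Theorem~\ref{T:rsc} below shows that (\ref{E:rsc}) holds with the stated probability. The rest is deterministic. Let $\hat\rho$ be either estimator, let $\nu$ be its parameter ($\lambda$ or $\mu$), and put $H=\hat\rho-\rho$ and $h=\norm{H}_\tr$. We first show that
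\begin{equation}\label{E:basic}
  \norm{\hat\rho}_\tr\le\norm{\rho}_\tr+\tfrac h2,
  \qquad\norm{\calA(H)}_2^2\le3\nu h .
\end{equation}
For the Dantzig selector, $\rho$ is feasible in (\ref{E:ds}). Thus $\norm{\hat\rho}_\tr\le\norm{\rho}_\tr$ and $\norm{\calA^*\calA(H)}\le2\lambda$, so $\norm{\calA(H)}_2^2=\Tr[H\,\calA^*\calA(H)]\le2\lambda h$. For the Lasso, comparing the objective (\ref{E:lasso}) at $\hat\rho$ and at $\rho$ gives
\begin{equation*}
  \tfrac12\norm{\calA(H)}_2^2+\mu\bigl(\norm{\hat\rho}_\tr-\norm{\rho}_\tr\bigr)
  \le\Tr[H\calA^*(z)]\le\tfrac{\mu h}2 .
\end{equation*}
The first term on the left is nonnegative and the second is at least $-\mu h$, so (\ref{E:basic}) follows.

Next, let $Q$ project onto the $r$ eigenvectors kept in $\rho_r$, and put $H_c=(I-Q)H(I-Q)$ and $H_0=H-H_c$. The matrix $H_0=QH+(I-Q)HQ$ has rank at most $2r$ and is orthogonal to $H_c$, so $\norm{H_0}_\tr\le\sqrt{2r}\norm{H}_F$. Because $\rho_r$ and $H_c$ have orthogonal supports,
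\begin{align*}
  \norm{\hat\rho}_\tr
  &\ge\norm{\rho_r}_\tr+\norm{H_c}_\tr-\norm{\rho_c}_\tr-\norm{H_0}_\tr\\
  &\ge\norm{\rho}_\tr+h-2\norm{\rho_c}_\tr-2\norm{H_0}_\tr .
\end{align*}
With the first half of (\ref{E:basic}), this gives
\begin{equation}\label{E:cone}
  h\le4\norm{\rho_c}_\tr+\sqrt{32r}\,\norm{H}_F .
\end{equation}
By (\ref{E:rsc}) and the second half of (\ref{E:basic}),
\begin{equation*}
  32r\norm{H}_F^2\le1920\,r\nu h+\tfrac{h^2}4\le\bigl(1920\,r\nu+\tfrac h2\bigr)^2 .
\end{equation*}
Substituting into (\ref{E:cone}) yields $h\le3840\,r\nu+8\norm{\rho_c}_\tr$.
\end{proof}

%--------------------------------------------------------------%
\subsection{Sample Complexity}
%--------------------------------------------------------------%

Now let the data come from $t$ copies of $\rho$, where $t$ is a multiple of $m$. Each $P_i$ is measured on $t/m$ copies, with outcomes $B_{ij}=\pm1$, and $y_i$ is $\sqrt{d/m}$ times the average of these outcomes.

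\begin{theorem}\label{T:sample}
Fix $P_1,\dots,P_m$ for which the conclusion of Theorem~\ref{T:error} holds. Let $0<\varepsilon\le C_0$ and $0<\delta<1$, set $\lambda=\mu=\varepsilon/(C_0r)$, and suppose that
\begin{equation*}
  t\ge16\,(C_0rd/\varepsilon)^2\log(2d/\delta).
\end{equation*}
Then for each state $\rho$, with probability at least $1-\delta$ over the outcomes, both estimators satisfy
\begin{equation*}
  \norm{\hat\rho-\rho}_\tr\le\varepsilon+C_1\norm{\rho_c}_\tr .
\end{equation*}
\end{theorem}

Taking $\delta$ to be any fixed negative power of $d$ gives $t=O((rd/\varepsilon)^2\log d)$, which is Theorem~2 of Ref.~\cite{FGLE}. We need a matrix tail bound, which will be used again in Section~\ref{S:rsc}.

\begin{lemma}\label{L:tail}
Let $Y_1,\dots,Y_\ell$ be independent random matrices in $\HH^D$ with $\norm{Y_i}\le1$ and $\EE(Y_i+Y_i^2)\preceq vI$, where $v\ge0$. For every $s>0$, except with probability $De^{-s}$,
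\begin{equation*}
  \sum_iY_i\preceq(\ell v+s)I .
\end{equation*}
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\EE e^{Y_i}\preceq e^vI$. If $W$ is Hermitian and independent of $Y_i$, Golden--Thompson gives
\begin{equation*}
  \EE\Tr e^{W+Y_i}\le\Tr\bigl(\EE e^W\,\EE e^{Y_i}\bigr)\le e^v\,\EE\Tr e^W .
\end{equation*}
By induction, $\EE\Tr e^{\sum_iY_i}\le De^{\ell v}$. An eigenvalue of $\sum_iY_i$ above $\ell v+s$ makes this trace exceed $e^{\ell v+s}$, so Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sample}]
Put $\tau=\lambda/(4d)\le\frac12$ and $Y_{ij}=\tau\,[B_{ij}-\Tr(P_i\rho)]\,P_i$. These $t$ matrices are independent and have mean zero, with $\norm{Y_{ij}}\le1$ and $\EE Y_{ij}^2\preceq\tau^2I$. Their sum is $(\tau t/d)\,\calA^*(z)$. Apply Lemma~\ref{L:tail} to the $Y_{ij}$ and to their negatives, with $v=\tau^2$ and $s=t\tau^2$. Except with probability $2de^{-t\tau^2}\le\delta$, we get $\norm{\calA^*(z)}\le2d\tau=\lambda/2$. Now use Theorem~\ref{T:error}.
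\end{proof}

%--------------------------------------------------------------%
\section{Restricted Strong Convexity}\label{S:rsc}
%--------------------------------------------------------------%

It remains to prove (\ref{E:rsc}). In view of (\ref{E:parseval}), it says that the mean of $[\Tr(PX)]^2$ over all Pauli observables cannot be much larger than its mean over the sample, for any $X$.

We first show that the square of the bias of a coin is comparable to a mixture of acceptance probabilities of tests. We then show that a sample of projectors nearly dominates its mean. The theorem follows by taking the projectors to be those tests. The tests occur only in the analysis and are never carried out in the experiment.

Fix an integer $N\ge2$, and put
\begin{equation*}
  L=2\log(2N),\qquad w_k=\frac1{k(k+1)}=\frac1k-\frac1{k+1}.
\end{equation*}
The index $k$ always runs over $1\le k<N$, so that $\sum_kw_k\le1$ and $\sum_kkw_k\le\log N$. For $x\in[-1,1]$, let $S_k$ be a sum of $k$ independent $\pm1$-valued variables, each of mean $x$, and define
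\begin{equation*}
  g_k(x)=\Pr\bigl[\,|S_k|\ge2\sqrt{Lk}\,\bigr].
\end{equation*}

\begin{lemma}\label{L:coin}
For every $x\in[-1,1]$,
\begin{equation*}
  \frac{x^2}{10L}-\frac2N\le\sum_kw_k\,g_k(x)\le\frac{x^2}L+\frac1N .
\end{equation*}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $|S_k-kx|<\sqrt{Lk}$ except with probability $2e^{-L/2}=1/N$. Hence
\begin{equation*}
  \mathbf{1}[kx^2\ge9L]-\tfrac1N\le g_k(x)\le\mathbf{1}[kx^2\ge L]+\tfrac1N .
\end{equation*}
Multiply by $w_k$ and sum. This settles the case $x=0$. For $a>0$, telescoping gives
\begin{equation*}
  \frac1{a+1}-\frac1N\le\sum_kw_k\,\mathbf{1}[k\ge a]\le\frac1a .
\end{equation*}
If $x\ne0$, take $a=L/x^2$ for the upper bound. For the lower bound take $a=9L/x^2$, and note that $a+1\le10L/x^2$.
\end{proof}

\begin{lemma}\label{L:proj}
Let $\Pi_1,\dots,\Pi_m$ be independent random orthogonal projectors on $\CC^D$, each with mean $M$. For every $s>0$, except with probability $De^{-s}$,
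\begin{equation*}
  M\preceq\frac2m\sum_i\Pi_i+\frac{4s}m\,I .
\end{equation*}
\end{lemma}

\begin{proof}
Let $Y_i=(M-2\Pi_i)/4$. Then $\norm{Y_i}\le1$, $\EE Y_i=-M/4$, and $\EE Y_i^2=(4M-3M^2)/16\preceq M/4$. Apply Lemma~\ref{L:tail} with $v=0$.
\end{proof}

\begin{theorem}\label{T:rsc}
Let $m\ge Crd\log^3d$, and put $u=m/(Crd\log d)$. With probability at least $1-e^{-u}$, inequality (\ref{E:rsc}) holds for all $X\in\HH^d$.
\end{theorem}

\begin{proof}
For $P\in\calP$, the observable $\tilde P=P\oplus(-P)$ on $\CC^{2d}$ has eigenvalues $\pm1$. Measure it on each factor of $(\CC^{2d})^{\otimes k}$, and let $\Pi_k(P)$ be the projector onto the outcomes whose sum has absolute value at least $2\sqrt{Lk}$. On a product state the outcomes are independent, so every state $\sigma$ on $\CC^{2d}$ satisfies
\begin{equation}\label{E:linear}
  \Tr\bigl[\Pi_k(P)\,\sigma^{\otimes k}\bigr]=g_k\bigl(\Tr(\tilde P\sigma)\bigr).
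\end{equation}

Apply Lemma~\ref{L:proj} to the projectors $\Pi_k(P_i)$, with $D=(2d)^k$ and $s=s_k:=k\log(4d)+u$. It fails with probability at most $2^{-k}e^{-u}$. So with probability at least $1-e^{-u}$ we have, for all $k$,
\begin{equation}\label{E:operator}
  \EE_P\,\Pi_k(P)\preceq\frac2m\sum_i\Pi_k(P_i)+\frac{4s_k}m\,I .
\end{equation}
This event makes no reference to $X$. Assume from now on that it occurs.

By homogeneity it suffices to consider $\norm{X}_\tr=1$. Split $X=X_+-X_-$ into its positive and negative parts. Then $\sigma=X_+\oplus X_-$ is a state, and $\Tr(\tilde P\sigma)=\Tr(PX)=:x_P$. Evaluate (\ref{E:operator}) in the state $\sigma^{\otimes k}$ and use (\ref{E:linear}) to get
\begin{equation*}
  \EE_P\,g_k(x_P)\le\frac2m\sum_ig_k(x_{P_i})+\frac{4s_k}m .
\end{equation*}
Multiply by $w_k$, sum over $k$, and apply Lemma~\ref{L:coin} on both sides. Since $\sum_kw_ks_k\le R:=\log(4d)\log N+u$,
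\begin{equation*}
  \frac{\EE_P\,x_P^2}{10L}\le\frac2{Lm}\sum_ix_{P_i}^2+\frac4N+\frac{4R}m .
\end{equation*}
Multiplying by $10Ld$ and using (\ref{E:parseval}), we arrive at
\begin{equation}\label{E:final}
  \norm{X}_F^2\le20\,\norm{\calA(X)}_2^2+\frac{40Ld}N+\frac{40LdR}m .
\end{equation}

Finally choose $N=d^{22}$. As $d\ge2$ and $u\ge\log^2d$, we have $L\le46\log d$ and $R\le66\log^2d+u\le67u$. Therefore
\begin{equation*}
  \frac{40Ld}N\le\frac{2^{11}}{d^{20}}\le\frac1{256\,r},
  \qquad
  \frac{40LdR}m\le\frac{2^{17}}{Cr}=\frac1{256\,r},
\end{equation*}
and (\ref{E:final}) implies (\ref{E:rsc}).
\end{proof}

%--------------------------------------------------------------%
\section{Conclusion}\label{S:conclusion}
%--------------------------------------------------------------%

The error bounds and sample complexity of Ref.~\cite{FGLE} follow from the operator inequalities (\ref{E:operator}), and $O(rd\log^3d)$ observables suffice. The only properties of the Pauli matrices that entered are that they form an orthogonal basis of $\HH^d$ and square to the identity.

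Each of the three logarithms in (\ref{E:final}) has a visible source. One is the number of qubits per copy, one makes the tests reliable, and one is the harmonic sum over $k$. We do not claim that all three are needed. The result of Ref.~\cite{BIK} for vectors suggests that $O(rd\log^2d)$ observables are enough, and it would be interesting to reach that count by an operator inequality alone.

\end{document}
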